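# A Staircase Law for the Regularization of Polyhedral Variational Inclusion and Null Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regularized methods for variational inclusion and null point problems follow the solution $x_\alpha$ of $0\in Ax+Bx+\alpha^\omega Gx+\alpha Fx$ as $\alpha\to0^+$. If the two problems have a common solution and $G$ is inverse strongly monotone, the exponent $\omega\in(0,1)$ does not affect the limit. We determine what $\omega$ selects when $G$ is only monotone, for polyhedral $A,B,G$ in $\mathbb R^d$ and strongly monotone Lipschitz $F$. If a common solution exists, then $x_\alpha$ always converges, and its limit is a step function of $\omega$ that can jump only at $1/2,1/3,\dots,1/d$. The exponents that give the intended solution for every $F$ form either the empty set or an interval $(0,1/m)$ with an integer $m\le d$. We classify the possible staircases up to added coordinates and find the optimal worst-case order of convergence for every $\omega$. Two inertial splitting algorithms reach the same limit when the regularization parameters decrease to zero and are not summable.

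**Keywords:** variational inclusion; null point; regularized method; polyhedral operator; graph convergence

**MSC:** 47H05; 47J22; 49J53; 65K15

## 1. Introduction

Let $H=\mathbb R^d$ carry the Euclidean inner product. For a maximally monotone $A:H\to2^H$ and a monotone Lipschitz continuous $B:H\to H$, consider the variational inclusion

$$0\in Ax+Bx, \tag{1}$$

with solution set $\Phi$. For a closed convex set $S$, write

$$\mathrm{VI}(F,S)=\{x\in S:\langle Fx,y-x\rangle\ge0\ \ \forall y\in S\}.$$

Given a monotone $G$ and a strongly monotone $F$, the variational inclusion and null point problem asks for

$$x^{\S}\in \mathrm{VI}(F,\Omega),\qquad \Omega:=\Phi\cap G^{-1}(0). \tag{2}$$

In 2023, Wang, Li, Yao and Jiang [1] approached (2) through the solution $x_\alpha$ of

$$0\in Ax+Bx+\alpha^\omega Gx+\alpha Fx,\qquad \alpha>0,\quad 0<\omega<1. \tag{3}$$

They proved, in any Hilbert space, that $x_\alpha\to x^{\S}$ if $\Omega\ne\emptyset$ and $G$ is inverse strongly monotone. They followed this path with inertial versions of Tseng's method [2] and of the proximal contraction method [3,4]. The intermediate weight $\alpha^\omega$ had been used by Buong [5] for potential operators and by Kim and Buong [6] for inverse strongly monotone ones; see also [7].

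In [1] the value of $\omega$ plays no role in the limit. Moreover, both algorithms apply to $G$ a correction step that was designed for merely monotone operators. This suggests a question: *if $G$ is only monotone, what does the exponent $\omega$ select?*

The closest nonlinear results concern the hierarchical problem

$$x\in\mathrm{VI}\big(F,\mathrm{VI}(G,\Phi)\big), \tag{4}$$

with a weight $\varepsilon$ on $G$ and a weight $\alpha$ on $F$. Moudafi and Maingé [8] studied an iterated limit, and Cianciaruso et al. [9] showed that the joint limit need not exist. Xu [10] solved (4) for operators of the form identity minus nonexpansive under an error bound. For a Lipschitz error bound his condition is $\varepsilon^2/\alpha\to0$, that is, $\omega>1/2$. For convex objectives, Shafiei et al. [11] obtained the rate $O(n^{-1/6})$ under error bounds, and $O(n^{-1/2})$ when the lower solution sets are affine. For a viscosity scheme with vanishing resolvent parameter, thresholds of first and second order appear in [12].

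Higher integer scales are classical in linear perturbation theory, through Kato's reduction process [13] and time-scale decompositions [14]. Related hierarchies occur in $\Gamma$-developments [15], in singularly perturbed linear programs [16], and in Veinott's discount optimality criteria [17], which also stabilize at an order bounded by the dimension. These theories rely on linearity or on an objective function. We construct a reduction process for polyhedral monotone operators, which need have neither. The device of treating $\varepsilon$ through rational functions comes from Jeroslow [18].

Polyhedral data include linear and convex quadratic programs, $\ell_1$-regularized least squares, matrix games and monotone linear complementarity problems. For such data we prove the following.

1. The operators $\varepsilon^{-k}(A+B+\varepsilon G)$ have graph limits whose zero sets form a chain $\Phi=S_0\supseteq S_1\supseteq\dots\supseteq S_d=S_{d+1}=\cdots$. If $1/(k+1)<\omega<1/k$ and $S_k\neq\emptyset$, then $x_\alpha$ tends to the point of $\mathrm{VI}(F,S_k)$ at an explicit rate (Theorem 1). Problem (4) is the case $k=1$.
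2. If $G$ is inverse strongly monotone and (4) is solvable, the restriction $\omega>1/2$ is unnecessary (Theorem 2).
3. If $\Omega\neq\emptyset$, we determine exactly which exponents solve (2) for every $F$ (Theorem 3) and which chains occur (Theorem 4).
4. Whenever $x_\alpha$ converges, the algorithms of [1] converge to its limit, provided that $\alpha_n\downarrow0$ and $\sum\alpha_n=\infty$ (Theorem 5).

Section 2 collects the tools. Section 3 contains the theorems and their proofs. The examples in Section 4 show that the bound $d$ and the rates for $x_\alpha$ are sharp, and that polyhedrality cannot be omitted.

## 2. Preliminaries

We write $N_S$ and $P_S$ for the normal cone and the projection of a closed convex set $S$, and $J_U=(I+U)^{-1}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Definition 1.** *An operator $U:H\to2^H$ is monotone if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Ux$ and $v\in Uy$. It is maximally monotone if it also has no proper monotone extension. It is $\xi$-strongly monotone, or $\gamma$-inverse strongly monotone, if the lower bound $0$ can be replaced by $\xi\|x-y\|^2$, or by $\gamma\|u-v\|^2$, respectively, where $\xi,\gamma>0$.*

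**Definition 2.** *A polyhedron is a finite intersection of closed half-spaces. An operator is polyhedral if its graph is a finite union of polyhedra. A map $H\to H$ is piecewise affine if it is affine on each of finitely many polyhedra covering $H$.*

We use the following standard facts [19]. Piecewise affine maps are polyhedral and Lipschitz continuous. A convex finite union of polyhedra is a polyhedron. For a nonempty polyhedron $S$, the operator $N_S$ is polyhedral and $P_S$ is piecewise affine; if $0\in S$, then $\mathbb R_+S$ is a polyhedral cone. Near each of its points $\zeta$, a finite union of polyhedra coincides with $\zeta+\mathcal C$ for a unique, possibly nonconvex, cone $\mathcal C$. We call $\mathcal C$ the *local cone* at $\zeta$.

**Lemma 1** ([19], Chapter 12). *A monotone operator $U$ is maximal if and only if $I+U$ is onto. In that case its graph is closed, $U^{-1}(0)$ is convex, and $U+F$ is maximally monotone for every monotone Lipschitz continuous $F:H\to H$. If $F$ is also strongly monotone, then $U+F$ has exactly one zero.*

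**Lemma 2.** *Let $U$ be monotone, let $F:H\to H$ be $\xi$-strongly monotone, and let $0\in Uy+Fy$. Then $\xi\|x-y\|\le\|v+Fx\|$ whenever $v\in Ux$.*

**Proof.** We have $\langle v+Fx,x-y\rangle\ge\langle Fx-Fy,x-y\rangle\ge\xi\|x-y\|^2$. □

**Definition 3.** *Sets $Z(t)\subseteq\mathbb R^m$, $t>0$, form a polynomial family if $Z(t)$ is the union of finitely many sets $\{z:P(t)z\le b(t)\}$, where $P$ and $b$ have polynomial entries. An arc of the family is a rational map $z(t)$, without a pole at $0$, such that $z(t)\in Z(t)$ for all small $t>0$. The limit $Z_0$ of the family is the set of values $z(0)$ of its arcs.*

A rational function has constant sign for small $t>0$. We use this repeatedly.

## 3. Main Results

Throughout this section we assume:

- **(C1)** $A$ is maximally monotone and polyhedral.
- **(C2)** $B$ and $G$ are monotone and piecewise affine.
- **(C3)** $F:H\to H$ is $\xi$-strongly monotone and $\kappa$-Lipschitz continuous.

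The condition $\Omega\ne\emptyset$ is imposed only where stated. By Lemma 1, problem (3) has a unique solution $x_\alpha$.

**Lemma 3.** *The limit $Z_0$ of a polynomial family is a finite union of polyhedra. For every $R\ge1$ there is $C$ such that, for all small $t>0$, each $z\in Z(t)$ with $\|z\|\le R$ lies within $Ct$ of a point of $Z_0$. In particular, $Z_0$ is the Painlevé–Kuratowski limit of $Z(t)$.*

**Proof.** An arc stays in one piece for small $t$, so we may assume $Z(t)=\{z:P(t)z\le b(t)\}$. Consider the polytope

$$\Pi(t)=\{(z,s):P(t)z\le s\,b(t),\ \|z\|_\infty\le1,\ 0\le s\le1\}.$$

Each vertex solves a nonsingular square subsystem. Cramer's rule therefore gives finitely many rational candidates, each of which is feasible either for all small $t$ or for none. Hence, for small $t$, the polytope $\Pi(t)$ is the convex hull of finitely many bounded rational maps $(z_i(t),s_i(t))$. Define the polyhedron

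$$Y=\big\{z:(z,1)\in\operatorname{cone}\{(z_i(0),s_i(0))\}\big\}.$$

If $(z,1)=\sum\mu_i(z_i(0),s_i(0))$ with $\mu_i\ge0$, then $\sum\mu_iz_i(t)/\sum\mu_is_i(t)$ is an arc starting at $z$. Thus $Y\subseteq Z_0$.

Now let $z\in Z(t)$ and $\|z\|\le R$. Then $(z,1)=\sum\mu_i(z_i(t),s_i(t))$ with $\mu_i\ge0$ and $\sum\mu_i=R$. The point $(z',s')=\sum\mu_i(z_i(0),s_i(0))$ is within $Ct$ of $(z,1)$. For small $t$, the point $z'/s'\in Y$ is therefore within $Ct$ of $z$. Applying this along an arc gives $Z_0\subseteq Y$. □

**Lemma 4.** *(i) Let $U_t$ be maximally monotone operators whose graphs form a polynomial family with nonempty limit $\operatorname{Graph}(U_0)$. Then $U_0$ is maximally monotone and polyhedral, and the zeros $y_t$ of $U_t+F$ satisfy $\|y_t-y_0\|=O(t)$.*

*(ii) If $U_t=t^{-1}M$, where $M$ is maximally monotone and polyhedral with $S=M^{-1}(0)\neq\emptyset$, then $U_0=N_S$.*

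**Proof.** (i) The operator $U_0$ is monotone, and it is polyhedral by Lemma 3. Lemma 2, applied along any arc, shows that $y_t$ is bounded as $t\to0^+$. By Lemma 3 there is $(x_t,v_t)\in\operatorname{Graph}(U_0)$ within $Ct$ of $(y_t,-Fy_t)$. Hence a cluster point $y_0$ of $y_t$ is a zero of $U_0+F$. Lemma 2 gives

$$\xi\|x_t-y_0\|\le\|v_t+Fx_t\|\le(1+\kappa)Ct,$$

which proves the estimate. The choices $F=I-u$, $u\in H$, show that $I+U_0$ is onto.

(ii) Constant arcs in $S\times\{0\}$ show that the limit is nonempty. Along any arc we have $tv(t)\in Mx(t)$. Thus $x(0)\in S$, and $\langle v(t),x(t)-z\rangle\ge0$ for all $z\in S$. So $U_0\subseteq N_S$, and maximality gives equality. □

Put $T=A+B$ and $T_\varepsilon=T+\varepsilon G$. Write $\operatorname{Graph}(T)$ as a finite union of polyhedra $Q_j$ such that $Gx=G_jx+g_j$ for $(x,a)\in Q_j$. For each integer $k\ge0$, the sets

$$\operatorname{Graph}(\varepsilon^{-k}T_\varepsilon)=\bigcup_j\{(x,v):(x,\ \varepsilon^kv-\varepsilon G_jx-\varepsilon g_j)\in Q_j\} \tag{5}$$

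form a polynomial family. Its limit is the graph of an operator $M_k$, the *$k$-th reduced operator*. We set

$$S_k=M_k^{-1}(0),$$

and we let $S_\infty$ be the limit of the polynomial family $T_\varepsilon^{-1}(0)$. None of these objects depends on $F$.

From now on, an *arc* $(x(\varepsilon),v(\varepsilon))$ means an arc of $\operatorname{Graph}(T_\varepsilon)$. For such an arc we write $a(\varepsilon)=v(\varepsilon)-\varepsilon Gx(\varepsilon)\in Tx(\varepsilon)$.

**Lemma 5.** *(i) We have $\operatorname{dom}M_{k+1}=S_k$. If this set is nonempty, then $M_{k+1}$ is maximally monotone and polyhedral.*

*(ii) The sets $S_k$ are polyhedra, $\Phi=S_0\supseteq S_1\supseteq\dots\supseteq S_\infty\supseteq\Omega$, and $S_1=\mathrm{VI}(G,\Phi)$.*

*(iii) If $S_{k+1}=S_k\ne\emptyset$, then $M_{k+1}=N_{S_k}$.*

**Proof.** By definition, $x\in S_k$ if and only if some arc has $x(0)=x$ and $v(\varepsilon)=o(\varepsilon^k)$. Since $v$ is rational, the latter condition is equivalent to $v(\varepsilon)=O(\varepsilon^{k+1})$. Together with Lemma 4, this proves (i). The same description gives the inclusions in (ii).

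Clearly $M_0=T$. Each $S_k$ is convex and is a finite union of polyhedra, so it is a polyhedron. If $\Phi\neq\emptyset$, Lemma 4(ii) and the continuity of $G$ give $M_1=N_\Phi+G$. This identifies $S_1$.

In (iii), every point of $\operatorname{dom}M_{k+1}$ is a zero of $M_{k+1}$. Monotonicity gives $M_{k+1}\subseteq N_{S_k}$, and maximality gives equality. □

The chain stops at an order bounded by the dimension, however many pieces the data have.

**Lemma 6.** *$S_k=S_\infty$ for all $k\ge d$.*

**Proof.** Let $\bar x\in S_d$, and take an arc with $x(0)=\bar x$ and $v(\varepsilon)=O(\varepsilon^{d+1})$. For small $\varepsilon$, the point $(x(\varepsilon),a(\varepsilon))$ stays in one $Q_j$, and there are fixed signs $s_i\in\{-1,1\}$ with $s_iv_i(\varepsilon)\ge0$.

Fix $r>0$. Let $Q$ be the intersection of $Q_j$ with the cube of radius $r$ centered at $(\bar x,0)$. For $z=(x,a)$, put

$$\ell_i(z)=s_i(a+\varepsilon G_jx+\varepsilon g_j)_i,\qquad i=1,\dots,d.$$

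Minimize $\sum_i\ell_i$ over the polytope $\{z\in Q:\ell_1(z),\dots,\ell_d(z)\ge0\}$. The arc shows that the minimum is $O(\varepsilon^{d+1})$. As in Lemma 3, there are finitely many rational candidates for a vertex. So for all small $\varepsilon$ the minimum is attained at a rational vertex $z(\varepsilon)$, determined by one fixed subsystem of $2d$ equations. In particular, $\ell_i(z(\varepsilon))=O(\varepsilon^{d+1})$ for every $i$.

Let $\Delta(\varepsilon)$ be the determinant of this subsystem, a nonzero polynomial. Suppose that $\ell_i=0$ is not one of its equations. Border its matrix by the right-hand side and by the equation $\ell_i=0$. The resulting determinant is

$$\Delta_i(\varepsilon)=\pm\Delta(\varepsilon)\,\ell_i(z(\varepsilon))=O(\varepsilon^{d+1}).$$

The inequalities defining $Q$ do not involve $\varepsilon$. Hence at most $d$ rows of the bordered matrix depend on $\varepsilon$, each of them affinely, and $\deg\Delta_i\le d$. It follows that $\Delta_i\equiv0$.

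Thus all $\ell_i$ vanish at $z(\varepsilon)$, and the first component of $z(\varepsilon)$ is a zero of $T_\varepsilon$. Its limit is a point of $S_\infty$ within $r$ of $\bar x$ in the maximum norm. Since $r$ is arbitrary and $S_\infty$ is closed, $\bar x\in S_\infty$. □

**Lemma 7.** *Let $\Gamma$ be the graph of a polyhedral maximally monotone operator. Let $\zeta_0,\zeta_1\in\Gamma$ satisfy $\zeta_1-\zeta_0=(e,g)$ with $\langle e,g\rangle=0$. Then $\zeta_t=\zeta_0+t(e,g)\in\Gamma$ for $0\le t\le1$. All points $\zeta_t$ with $0<t<1$ have the same local cone $\mathcal C$. Moreover, $\mathcal C+\mathbb R(e,g)=\mathcal C$, and $\langle h,g\rangle+\langle w,e\rangle=0$ for all $(h,w)\in\mathcal C$.*

**Proof.** For $z=(h,w)$ put $q(z)=\langle h,w\rangle$ and $b(z)=\langle h,g\rangle+\langle w,e\rangle$. Then

$$q(z+t(e,g))=q(z)+t\,b(z). \tag{6}$$

For $\zeta\in\Gamma$, the function $t\mapsto q(\zeta-\zeta_t)$ is affine and is nonnegative at $0$ and $1$. Maximality gives $\zeta_t\in\Gamma$.

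The local cone $\mathcal C_t$ at $\zeta_t$ is a monotone graph, by scaling. For $u\in H$, Lemma 1 provides $\zeta_t+(h,w)\in\Gamma$ with $h+w=u$, and monotonicity gives $\|(h,w)\|\le\|u\|$. So $(h,w)\in\mathcal C_t$ when $u$ is small. By scaling and Lemma 1, $\mathcal C_t$ is maximally monotone.

Let $0<t<1$ and $z\in\mathcal C_t$. For small $s>0$ and $i\in\{0,1\}$,

$$0\le q(\zeta_t+sz-\zeta_i)=s^2q(z)+s(t-i)b(z).$$

Dividing by $s$ and letting $s\to0$ gives $b(z)=0$. If also $0<t'<1$ and $z'\in\mathcal C_{t'}$, then for small $s>0$,

$$0\le q(\zeta_t+sz-\zeta_{t'}-sz')=s^2q(z-z').$$

Hence $\mathcal C_t=\mathcal C_{t'}$ by maximality. Finally, (6) shows that $\mathcal C_t+\mathbb R(e,g)$ is monotone, so it equals $\mathcal C_t$. □

We can now answer the question of Section 1.

**Theorem 1.** *Assume (C1)–(C3), and let $\alpha\to0^+$.*

*(i) Let $\frac1{k+1}<\omega<\frac1k$ for an integer $k\ge1$, and let $S_k\ne\emptyset$. Then $\|x_\alpha-x^\omega\|=O(\alpha^\rho)$, where*

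$$\{x^\omega\}=\mathrm{VI}(F,S_k),\qquad\rho=\min\{1-k\omega,\ (k+1)\omega-1\}.$$

*(ii) Let $\omega=\frac1k$ for an integer $k\ge2$, and let $S_{k-1}\ne\emptyset$. Then $\|x_\alpha-x^\omega\|=O(\alpha^\rho)$, where*

$$0\in M_kx^\omega+Fx^\omega,\qquad\rho=1/k.$$

*(iii) If the set required in (i) or (ii) is empty, then $\|x_\alpha\|\to\infty$.*

*In particular, if $\Omega\ne\emptyset$, then $x^\omega$ exists for every $\omega\in(0,1)$ and is locally constant outside $\{\frac12,\frac13,\dots,\frac1d\}$.*

**Proof.** Put $\varepsilon=\alpha^\omega$ and $\eta=\alpha/\varepsilon^k$. Then (3) says that

$$(x_\alpha,-\eta Fx_\alpha)\in\operatorname{Graph}(\varepsilon^{-k}T_\varepsilon). \tag{7}$$

In case (ii) we have $\eta=1$, and the claim follows from Lemmas 4(i) and 5(i).

In case (i), put $\delta=\varepsilon/\eta=\varepsilon^{k+1}/\alpha$. Both $\eta=\alpha^{1-k\omega}$ and $\delta=\alpha^{(k+1)\omega-1}$ tend to zero. Since $S_k\neq\emptyset$, some arc satisfies $v(\varepsilon)/\alpha=O(\delta)$. Lemma 2 with $U=\alpha^{-1}T_\varepsilon$ then shows that $x_\alpha$ is bounded.

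By (7) and Lemma 3, there is $(x,v)\in\operatorname{Graph}(M_k)$ with

$$\|x-x_\alpha\|+\|v+\eta Fx_\alpha\|\le C\varepsilon.$$

Let $y_\eta$ be the zero of $\eta^{-1}M_k+F$. Lemma 2 gives

$$\xi\|x-y_\eta\|\le\|\eta^{-1}v+Fx\|\le C\delta+\kappa C\varepsilon,$$

and Lemma 4 gives $\|y_\eta-x^\omega\|\le C\eta$. Since $\varepsilon\le\delta$, we obtain $\|x_\alpha-x^\omega\|\le C(\delta+\eta)$.

For (iii), suppose that $x_\alpha$ has a cluster point. By (7) and Lemma 3, it belongs to $S_k$ in case (i), and to $\operatorname{dom}M_k=S_{k-1}$ in case (ii). The last assertion follows from Lemmas 5 and 6. □

**Remark 1.** We say that there is a *step* at $1/k$, $k\ge2$, if $S_k\ne S_{k-1}$. Suppose that $\Omega\neq\emptyset$. If there is no step at $1/k$, then $x^\omega$ is constant near $1/k$ for every $F$, by Lemma 5(iii). If there is one, then $x^\omega$ jumps for $F=I-u$ with $u\in S_{k-1}\setminus S_k$.

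The next theorem explains why inverse strong monotonicity hides the staircase, even when $\Omega=\emptyset$.

**Theorem 2.** *Assume (C1)–(C3). If $G$ is constant on $S_m$ for some $m\ge1$, then $S_k=S_m$ for all $k\ge m$. In particular, if $G$ is inverse strongly monotone and $\mathrm{VI}(G,\Phi)\ne\emptyset$, then $x_\alpha$ converges to the solution of (4) for every $\omega\in(0,1)$.*

**Proof.** It suffices to prove $S_{m+1}=S_m$ when $S_m\neq\emptyset$. Let $\bar x$ be a relative interior point of $S_m$, and let $V=\operatorname{span}(S_m-\bar x)$. Since $\bar x\in\mathrm{VI}(G,\Phi)$, we have $G\bar x\perp V$.

For each $e$ in a basis of $V$ consisting of sufficiently short vectors, apply Lemma 7 to the points $(\bar x\pm e,0)$ of $\operatorname{Graph}(T)$ and to the points $(\bar x\pm e,G\bar x)$ of $\operatorname{Graph}(G)$. It follows that $a\perp V$ for all $(x,a)\in\operatorname{Graph}(T)$ near $(\bar x,0)$, and that $Gx\perp V$ for all $x$ near $\bar x$.

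Take an arc with $x(0)=\bar x$ and $v(\varepsilon)=O(\varepsilon^{m+1})$. Then $v(\varepsilon)\perp V$ for small $\varepsilon$, so $M_{m+1}\bar x$ contains a vector $w\perp V$. Every $(z,w')\in\operatorname{Graph}(M_{m+1})$ has $z-\bar x\in V$, and therefore

$$\langle w',z-\bar x\rangle=\langle w'-w,z-\bar x\rangle\ge0.$$

Maximality gives $\bar x\in S_{m+1}$. Taking closures yields $S_m=S_{m+1}$.

Finally, any $x,y\in S_1$ satisfy $\langle Gx-Gy,x-y\rangle\le0$. So an inverse strongly monotone $G$ is constant on $S_1$, and Theorem 1 and Lemma 5(iii) apply. □

When $\Omega\ne\emptyset$, call $\omega\in(0,1)$ *admissible* if $x_\alpha\to x^{\S}$ for every $F$ satisfying (C3).

**Theorem 3.** *Assume (C1), (C2) and $\Omega\ne\emptyset$. The set of admissible exponents is either empty or equal to $(0,1/m)$ for an integer $1\le m\le d$. It is nonempty if and only if $(A+B+\varepsilon G)^{-1}(0)=\Omega$ for all small $\varepsilon>0$.*

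**Proof.** Let $j$ be the largest integer smaller than $1/\omega$. By Theorem 1, $x^\omega$ is the zero of $U+F$, where $U$ is $N_{S_j}$ or $M_{j+1}$. For $F=I-u$, the point $x^\omega=J_Uu$ runs through $\operatorname{dom}U=S_j$ as $u$ varies. So admissibility implies $S_j=\Omega$. Conversely, $S_j=\Omega$ implies $U=N_\Omega$ by Lemma 5.

The admissible set is therefore $(0,1/m)$, where $m$ is the least positive integer with $S_m=\Omega$, and it is empty if there is no such integer. By Lemma 6, such an $m$ exists if and only if $S_\infty=\Omega$, and then $m\le d$. It remains to show that $S_\infty=\Omega$ implies $T_\varepsilon^{-1}(0)=\Omega$ for small $\varepsilon$, the converse being immediate.

Translate so that $0$ is a relative interior point of $\Omega$, and let $V=\operatorname{span}\Omega$. Let $\mathcal C_T$ and $\mathcal C_G$ be the local cones of the two graphs at $(0,0)$. By Lemma 7, both are invariant under translation by $V\times\{0\}$. Hence the cone

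$$Y_\varepsilon=\{h:\ (h,g)\in\mathcal C_G\text{ and }(h,-\varepsilon g)\in\mathcal C_T\text{ for some }g\}$$

is invariant under translation by $V$. Since $G$ is Lipschitz continuous, $Y_\varepsilon$ coincides with $T_\varepsilon^{-1}(0)$ on a ball $\|h\|\le r$ that does not depend on $\varepsilon\in(0,1]$.

If the convex set $T_\varepsilon^{-1}(0)$ is not contained in $V$, it therefore contains a vector of norm $r$ orthogonal to $V$. By Lemma 3 and $S_\infty\subseteq V$, this is impossible for small $\varepsilon$.

For such $\varepsilon$, let $x\in T_\varepsilon^{-1}(0)\subseteq V$. The monotonicity of $T$ and $G$ gives $\langle Gx,x\rangle=0$. By Lemma 7, $G(tx)=tGx$ for $0\le t\le1$. But $tx\in\Omega$ for small $t>0$. Thus $Gx=0$, and $x\in\Omega$. □

A common solution also restricts the geometry of the chain: every step cuts $S_1$ by a cone with vertex at that solution. There is no other restriction if extra coordinates are allowed.

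**Theorem 4.** *(i) Assume (C1) and (C2), and let $p\in\Omega$. There are polyhedral cones $K_2\supseteq K_3\supseteq\cdots$ such that $S_k=S_1\cap(p+K_k)$ for all $k\ge2$.*

*(ii) Conversely, let $S\ni0$ be a polyhedron in a Euclidean space $E$, and let $K_2\supseteq K_3\supseteq\cdots$ be an eventually constant sequence of polyhedral cones in $E$. On a Euclidean space $E\times E'$ there are $A,B,G$ satisfying (C1) and (C2) such that $0\in\Omega$, $S_1=S\times\{0\}$, and $S_k=(S\cap K_k)\times\{0\}$ for all $k\ge2$.*

**Proof.** (i) Translate so that $p=0$, and put $K_k=\mathbb R_+S_k$. Clearly $S_k\subseteq S_1\cap K_k$.

Let $e\in S_1\cap K_k$. By convexity, $te\in S_k$ for some $t\in(0,1)$. Choose an arc with $x(0)=te$ and $v(\varepsilon)=o(\varepsilon^k)$. Since $e\in\mathrm{VI}(G,\Phi)$ and $G0=0$, we have $\langle Ge,e\rangle=0$. So Lemma 7 applies to the points $(0,0),(e,0)$ of $\operatorname{Graph}(T)$ and to the points $(0,0),(e,Ge)$ of $\operatorname{Graph}(G)$.

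Fix $t'\in(0,1)$ and put $s=t'/t$. The local cones at the parameters $t$ and $t'$ agree. Hence, for small $\varepsilon$,

$$s\,a(\varepsilon)\in T(s\,x(\varepsilon)),\qquad G(s\,x(\varepsilon))=s\,Gx(\varepsilon).$$

Thus $(s\,x(\varepsilon),s\,v(\varepsilon))$ is an arc, and $t'e\in S_k$. Letting $t'\to1$ gives $e\in S_k$.

(ii) Choose $m\ge1$ such that $K_k$ is constant for $k\ge2m+1$, and put $D_k=I-P_{K_k}$. This map is monotone, piecewise affine and positively homogeneous, and $\langle D_ku,u\rangle=\|D_ku\|^2$.

On $E^{2m+1}$ use the coordinates $(u_0,z_1,u_1,\dots,z_m,u_m)$, and set $z_{m+1}=0$. Define the operators componentwise, for $1\le j\le m$:

| Component | $A$ | $B$ | $G$ |
|---|---|---|---|
| $u_0$ | $N_S(u_0)$ | $0$ | $z_1$ |
| $z_j$ | $0$ | $u_j$ | $-u_{j-1}$ |
| $u_j$ | $0$ | $D_{2j}u_j-z_j$ | $D_{2j+1}u_j+z_{j+1}$ |

Each of $B$ and $G$ is a skew linear map plus a monotone piecewise affine map. So (C1) and (C2) hold, $\Phi=S\times\{0\}$, and $0\in\Omega$.

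For $u\in S$, set $u_j=\varepsilon^ju$ and, by downward recursion, $z_j=D_{2j}u_j+\varepsilon D_{2j+1}u_j+\varepsilon z_{j+1}$. This is an arc starting at $(u,0)$, with

$$v(\varepsilon)=(\varepsilon z_1,0)=\Big(\sum_{k=2}^{2m+1}\varepsilon^kD_ku,\ 0\Big). \tag{8}$$

Hence $S_1=S\times\{0\}$ and $S_k\supseteq(S\cap K_k)\times\{0\}$ for all $k\ge2$.

It suffices to prove the reverse inclusion for $2\le k\le2m+1$. We use induction, with $K_1=E$. Let $(u,0)\in S_k$. Then $u/2\in S\cap K_{k-1}$, so (8) gives $(\frac12D_ku,0)\in M_k(\frac12u,0)$. Comparing this with $0\in M_k(u,0)$ yields $\langle D_ku,u\rangle\le0$. Thus $u\in K_k$. □

We turn to the two algorithms of [1]. We state them together, without the stepsize restrictions that involve the inverse strong monotonicity constant of $G$.

---

**Algorithms 1 and 2** ([1])

**Initialization.** Take $x_0,x_1\in H$, $\lambda_1,\beta>0$, $\mu\in(0,1)$, $r\in(0,2)$, and a summable sequence $\tau_n\ge0$. Take a positive sequence $\alpha_n$. For $1\le i\le N$, take $\theta_i\ge0$ and $\sigma_{i,n}\ge0$ such that $\sigma_n:=\sum_i\sigma_{i,n}=o(\alpha_n)$.

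**Step 1.** Set $w_n=x_n+\sum_{i=1}^{\min\{n,N\}}\theta_{i,n}(x_{n-i+1}-x_{n-i})$, where $\theta_{i,n}$ is the largest number in $[0,\theta_i]$ with $\theta_{i,n}\|x_{n-i+1}-x_{n-i}\|\le\sigma_{i,n}$.

**Step 2.** With $B_n=B+\alpha_n^\omega G$, set

$$y_n=J_{\lambda_nA}\big(w_n-\lambda_n(B_n+\alpha_nF)w_n\big),\qquad h_n=w_n-y_n-\lambda_n(B_nw_n-B_ny_n).$$

**Step 3.** Set $x_{n+1}=w_n-s_nh_n$. In Algorithm 1, $s_n=1$. In Algorithm 2, $s_n=r\beta_n$, where $\beta_n=\langle w_n-y_n,h_n\rangle/\|h_n\|^2$ if $h_n\neq0$, and $\beta_n=\beta$ otherwise.

**Step 4.** Set $\lambda_{n+1}=\min\{\lambda_n+\tau_n,\ \mu\|w_n-y_n\|/\|Bw_n-By_n\|\}$, reading the quotient as $+\infty$ if its denominator vanishes.

---

**Theorem 5.** *Assume (C1)–(C3) and the hypotheses of Theorem 1(i) or (ii), with the corresponding $x^\omega$ and $\rho$. Let $\alpha_n$ be nonincreasing, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then both algorithms satisfy $x_n\to x^\omega$. If $\alpha_n=n^{-p}$ with $0<p<1$ and $\sigma_n=O(\alpha_n^{1+\rho})$, then $\|x_n-x^\omega\|=O(n^{-p\rho})$.*

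**Proof.** We first construct a comparison path of finite length. Put $\tilde Fx=x-x^\omega+Fx^\omega$, and let $\tilde x_\alpha$ solve (3) with $\tilde F$ in place of $F$. Since $\tilde Fx^\omega=Fx^\omega$, Theorem 1 gives $\|\tilde x_\alpha-x^\omega\|=O(\alpha^\rho)$.

By uniqueness, each polyhedron

$$\{x:(x,-\alpha^\omega(G_jx+g_j)-\alpha\tilde Fx)\in Q_j\}$$

is empty or equal to $\{\tilde x_\alpha\}$, and at least one is nonempty. By Cramer's rule, $\tilde x_\alpha$ is one of finitely many candidates whose coordinates are quotients of finite linear combinations of real powers of $\alpha$. Such combinations have constant sign near $0$. Hence one candidate equals $\tilde x_\alpha$ for all small $\alpha$, and the derivatives of its coordinates have constant sign there.

The coordinates of $z_n=\tilde x_{\alpha_n}$ are thus eventually monotone. Consequently, for large $m$ and $n$,

$$\sum_{j\ge m}\|z_{j+1}-z_j\|\le C\alpha_m^\rho,\qquad f_n:=\|Fz_n-\tilde Fz_n\|\le C\alpha_n^\rho. \tag{9}$$

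Next we estimate one iteration. Let $L>0$ be a Lipschitz constant of $B$. Since $\lambda_n\ge\min\{\lambda_1,\mu/L\}$ and $\lambda_{n+1}\le\lambda_n+\tau_n$, the sequence $\lambda_n$ has a positive limit, as in [1]. Put $u_n=w_n-y_n$ and fix $\nu\in(\mu,1)$. Step 4 and the Lipschitz continuity of $G$ give $\|h_n-u_n\|\le\nu\|u_n\|$ for large $n$.

It follows that $s_n$ stays in a compact subset of $(0,\infty)$ for large $n$, and that

$$2s_n\langle u_n,h_n\rangle-s_n^2\|h_n\|^2\ge c\|u_n\|^2. \tag{10}$$

Indeed, in Algorithm 1 the left side equals $\|u_n\|^2-\|u_n-h_n\|^2$. In Algorithm 2 it equals $r(2-r)\beta_n\langle u_n,h_n\rangle$. Here $\langle u_n,h_n\rangle\ge(1-\nu)\|u_n\|^2$, and $\frac{1-\nu}{(1+\nu)^2}\le\beta_n\le\frac1{1-\nu}$ unless $u_n=0$, in which case $\beta_n=\beta$.

With $\varepsilon_n=\alpha_n^\omega$, we have $h_n/\lambda_n-\alpha_nFw_n\in T_{\varepsilon_n}y_n$ and $-\alpha_n\tilde Fz_n\in T_{\varepsilon_n}z_n$. Put $W_n=\|w_n-z_n\|$. Monotonicity and Young's inequality give

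$$\begin{aligned}\frac{\langle h_n,y_n-z_n\rangle}{\lambda_n\alpha_n}&\ge\langle Fw_n-\tilde Fz_n,y_n-z_n\rangle\\&\ge\xi W_n^2-\kappa W_n\|u_n\|-f_n(W_n+\|u_n\|)\\&\ge\tfrac\xi2W_n^2-C(\|u_n\|^2+f_n^2).\end{aligned} \tag{11}$$

Expand $\|w_n-s_nh_n-z_n\|^2$ and use (9)–(11). The term $C\alpha_n\|u_n\|^2$ is absorbed by (10). For suitable constants $c,C$, fixed from here on, and large $n$, we obtain

$$\|x_{n+1}-z_n\|^2\le(1-3c\alpha_n)W_n^2+c\alpha_n(C\alpha_n^\rho)^2\le(1-c\alpha_n)^2\max\{W_n,C\alpha_n^\rho\}^2.$$

Put $b_n=\|x_n-z_n\|$. Since $W_n\le b_n+\sigma_n$,

$$b_{n+1}\le(1-c\alpha_n)\max\{b_n,C\alpha_n^\rho\}+\sigma_n+\|z_{n+1}-z_n\|.$$

Fix a large $m$, and let $R_m=\max\{C\alpha_m^\rho,\ \sup_{n\ge m}\sigma_n/(c\alpha_n)\}$. For $n\ge m$,

$$[b_{n+1}-R_m]_+\le(1-c\alpha_n)[b_n-R_m]_++\|z_{n+1}-z_n\|.$$

Iterating and using (9), we find

$$b_n\le R_m+b_m\exp\Big(-c\sum_{j=m}^{n-1}\alpha_j\Big)+O(\alpha_m^\rho).$$

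Letting $n\to\infty$ and then $m\to\infty$ proves $b_n\to0$, so $x_n\to x^\omega$. The rate follows by taking $m=\lceil n/2\rceil$. □

**Remark 2.** Suppose that (4) is solvable, and choose the parameters as in the last part of Theorem 5. Then $\omega=2/3$ solves (4) at the rate $O(n^{-p/3})$. If $G$ is inverse strongly monotone, $\omega=1/2$ solves it at the rate $O(n^{-p/2})$. For polyhedral data we thus come arbitrarily close to the order $n^{-1/2}$ that [11] obtains, for a different scheme, with affine solution sets.

## 4. Numerical Examples

All values in this section are derived exactly. We write $e_1,\dots,e_d$ for the standard basis.

**Example 1** (The bound $d$ and the order $\rho$ are sharp). Let $c_i=\varepsilon$ for odd $i$ and $c_i=1$ for even $i$. Let $A=0$, and define monotone matrices $B$ and $G$ by

$$B+\varepsilon G=\begin{pmatrix}0&c_1&&\\-c_1&0&\ddots&\\&\ddots&\ddots&c_{d-1}\\&&-c_{d-1}&c_d\end{pmatrix},$$

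where only the last diagonal entry is nonzero. Then $\Phi=\mathbb Re_1$ and $\Omega=\{0\}$. The vector $x(\varepsilon)$ with coordinates $x_{2j+1}=\varepsilon^j$ and $x_{2j}=\varepsilon^{d-j}$ satisfies

$$x(0)=e_1,\qquad(B+\varepsilon G)x(\varepsilon)=\varepsilon^de_1. \tag{12}$$

Hence $S_{d-1}=\mathbb Re_1$ and $te_1\in M_d(te_1)$ for all real $t$. Monotonicity then forces $S_d=\{0\}$. The admissible set is $(0,1/d)$, and for $F=I-e_1$,

$$x^\omega=\begin{cases}e_1,&\omega>1/d,\\ e_1/2,&\omega=1/d,\\ 0,&\omega<1/d.\end{cases}$$

To see that the rates are attained, let $y(\varepsilon)$ be $x(\varepsilon)$ with its even coordinates negated. Then $(B+\varepsilon G)^{\mathsf T}y(\varepsilon)=\varepsilon^de_1$. Pairing (3) with $y(\varepsilon)$, where $\varepsilon=\alpha^\omega$, gives

$$\alpha^{d\omega}\langle e_1,x_\alpha\rangle=\alpha\langle y(\varepsilon),e_1-x_\alpha\rangle.$$

Thus $\|x_\alpha-x^\omega\|\ge c\,\alpha^{|d\omega-1|}$ for small $\alpha$ when $\omega\neq1/d$. The choices $d=k$ and $d=k+1$ show that $\rho$ in Theorem 1(i) cannot be increased. For $\omega=1/d$, we have $B(x_\alpha-x^\omega)=-\varepsilon Gx^\omega+o(\varepsilon)$ with $Gx^\omega\ne0$. So $\rho$ in Theorem 1(ii) is optimal too.

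Finally, take $d=3$ and replace the last diagonal entry by $0$. Still $\Omega=\{0\}$, but $B+\varepsilon G$ annihilates $(1,0,\varepsilon)^{\mathsf T}$. By Theorem 3, no exponent is admissible.

**Example 2** (A complementarity problem with $\lfloor d/2\rfloor$ steps). Keep the matrices in (12), and let $A=N_{\mathbb R^d_+}$. We claim that

$$S_k=\operatorname{cone}\{e_i:\ i\text{ odd},\ i\le d-k\},\qquad 0\le k\le d, \tag{13}$$

where the empty set generates $\{0\}$. For $k=0$ this follows from the conditions $x\ge0$, $Bx\ge0$, $\langle Bx,x\rangle=0$.

For odd $i$, apply (12) to the block with indices $i,\dots,d$, and fill the earlier coordinates with zeros. If $i>1$, the normal cone cancels the entry $1$ that appears in row $i-1$. We obtain an arc starting at $e_i$ with $v(\varepsilon)=\varepsilon^{d-i+1}e_i$. Since each $S_k$ is a convex cone here, this gives "$\supseteq$" in (13).

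The same arc shows that $te_i\in M_{d-i+1}(te_i)$ for $t>0$. Hence $\langle te_i,te_i-x\rangle\ge0$ for every $x\in S_{d-i+1}$ and $t>0$, which forces $x_i=0$. This proves (13). Table 1 lists the limits in one case.

**Table 1.** Limits of $x_\alpha$ in Example 2 for $d=6$ and $Fx=x-(1,\dots,1)^{\mathsf T}$.

| $\omega$ | $(0,\frac16)$ | $(\frac16,\frac14)$ | $(\frac14,\frac12)$ | $(\frac12,1)$ |
|---|---|---|---|---|
| $x^\omega$ | $0=x^{\S}$ | $e_1$ | $e_1+e_3$ | $e_1+e_3+e_5$ |

**Example 3** (Polyhedrality is needed). Let $H=\mathbb R^2$ and $q>1$. Take $A=0$, $F=I-e_1$,

$$B(u,v)=\big(0,\ \operatorname{sgn}(v)\min\{|v|,1\}^q\big),\qquad G(u,v)=(v,-u).$$

Both maps are monotone and Lipschitz continuous, and $\Omega=\{0\}$. For $\alpha<1$, the solution of (3) is $x_\alpha=(u,\alpha^{1-\omega}(1-u))$, where $u\in(0,1)$ solves

$$u=\alpha^{q-(q+1)\omega}(1-u)^q+\alpha^{2-2\omega}(1-u).$$

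So $x_\alpha\to0$ for $\omega<q/(q+1)$, and $x_\alpha\to e_1$ for $\omega>q/(q+1)$. The jump can be placed anywhere in $(1/2,1)$.

## 5. Conclusions

For polyhedral data in $\mathbb R^d$, the two operators $A+B$ and $G$ generate a hierarchy of reduced monotone problems that stabilizes by order $d$. The exponent $\omega$ decides how many of them are solved before $F$ makes its choice. Inverse strong monotonicity of $G$ stops the hierarchy at its first level. Without it, every $\omega<1/d$ solves a consistent problem (2) for all $F$ whenever any exponent does.

One quantitative question remains. The largest possible number of steps in dimension $d$ lies between $\lfloor d/2\rfloor$ and $d-1$, and we have not determined its exact value.
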